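\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\cO}{{\cal O}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}

\title{A Time--Space Trade-off for Incremental UTVPI Implication
in the $(\min,+)$ Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When a constraint is added to $m$ unit two-variable-per-inequality (UTVPI)
constraints on $n$ variables, the algorithm of Schutt and Stuckey checks $p$
watched constraints for implication in $\cO(m+n\log n+p)$ time and linear space.
We prove that small space forces the term $p$ in the $(\min,+)$ model, where the
constants of the constraints are combined by minima, sums, scaling and rounding,
without branching on them. For $m\ge 4n$ and $p=o(n^2/\log^2 n)$, an algorithm in
this model that stores $o(n^2/\log^2 n)$ values needs $\Omega(p)$ amortized
operations per insertion. This holds with free preprocessing, for difference
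constraints, and when nothing is ever implied. With quadratic space, the first
implied difference constraint can be detected in $\cO(m+n\log n)$ time per
insertion. Reporting all of them remains hard for combinatorial algorithms with any
space: under the combinatorial clique hypothesis it takes $n^{5/2-o(1)}$ total time
for $m=\cO(n)$ and $p=\cO(n^2)$.
\end{abstract}

\section{Introduction}

A UTVPI constraint is an inequality $ax+by\le d$ over integer variables with
$a,b\in\{-1,0,1\}$ and $d\in\mathbb{Z}$. Difference constraints $x-y\le d$ are the
most common special case. Constraint solvers and theorem provers assert such
constraints one at a time, while watching a set $P$ of further constraints that may
become implied. For instance, if $x-y\le 2$ has been asserted and $x-z\le 4$ is
watched, then asserting $y-z\le 1$ must trigger a report.

Let there be $n$ variables, $m$ asserted constraints and $p$ watched constraints.
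Jaffar et al.~\cite{jmsy} and Harvey and Stuckey~\cite{hs} store the closure of the
asserted constraints, and use $\cO(n^2+p)$ space and time per insertion. Cotton and
Maler~\cite{cm} for difference constraints, and Schutt and Stuckey~\cite{ss} for
UTVPI constraints, do without the closure. They use $\cO(n+m+p)$ space and
$\cO(m+n\log n+p)$ time per insertion, and recent solvers still rely on this
check~\cite{kdss}. All of these methods look at every watched constraint after
every insertion. We ask whether a method that saves space has to.

The closest lower bounds concern the term $m$. Probst Gutenberg et al.~\cite{gvw}
and Saha et al.~\cite{svxy} give conditional bounds of $m^{2-o(1)}$ on the total
time for maintaining a distance under edge insertions. These bounds do not grow
with $p$ and do not depend on space. One of the hypotheses used, on minimum-weight
cliques, has since been refuted by algebraic methods~\cite{avw}.

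The role of space has been studied for static oracles. Goldstein et al.~\cite{gklp},
following P\u{a}tra\c{s}cu~\cite{pat}, consider the hypothesis that reachability in
a sparse graph needs nearly quadratic space or linear query time. The proven
cell-probe bounds on the query time are at most logarithmic~\cite{pat}. There are
strong space bounds for particular kinds of distance oracle, namely hub
labels~\cite{kuz} and pivot-based approximate oracles~\cite{kr}.

In this paper we first prove an unconditional trade-off in the $(\min,+)$ model.
This is the straight-line model of Kerr~\cite{kerr}, extended by rounding and by
precomputed values as in the semigroup model for range searching~\cite{yao,chaz}.
For some $N=\Theta(n/\log n)$ and all $2\le p\le N^2$, an algorithm with $S$ stored
values can be forced to spend
\[
   p\,(1-2S/N^2)
\]
operations on average on each insertion after the first $2n$
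(Theorem~\ref{thm:main}). So within the model the time bound of~\cite{ss} is optimal
for linear space whenever $m\ge 4n$ and $m+n\log n\le p=o(n^2/\log^2 n)$. The same
proof shows that a $(\min,+)$ distance oracle for sparse acyclic graphs needs
$\Omega(n^2/\log^2 n)$ space or linear query time (Corollary~\ref{cor:sat}). We know
of no earlier bound of either kind.

Then we lift the restriction on space. For difference constraints, a quadratic table
detects the first implication in time independent of $p$
(Theorem~\ref{thm:table}). The space threshold above is therefore right up to a
factor $\log^2 n$ for these constraints. If every implied constraint must be
reported, a dependence on $p$ remains. Under the combinatorial clique hypothesis,
combinatorial algorithms need $(np)^{1/2-o(1)}$ amortized time on sparse systems
with $p=n^\gamma$, $1\le\gamma<3$, even if they branch on the constants
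(Theorem~\ref{thm:clique}). This bound is tight when the insertions are known in
advance.

\section{Preliminaries}

All our hard instances consist of difference constraints, so the lower bounds hold
for UTVPI constraints as well.

\subsection{Difference constraints}

We call $x-y$ the \emph{left-hand side} and $d$ the \emph{constant} of $x-y\le d$.
The graph of a set $\phi$ of difference constraints has an edge $x\to y$ of weight
$d$ for each such constraint. We write $wSP(x,y)$ for the least weight of a path
from $x$ to $y$, or $+\infty$ if there is none. The set $\phi$ is satisfiable iff
its graph has no negative cycle, and in that case $\phi\models x-y\le t$ iff
$wSP(x,y)\le t$ (see~\cite{cm}).

The set $P$ is given at the start, and constraints are inserted one by one into an
initially empty $\phi$. The \emph{reporting problem} is to list, after each
insertion, the members of $P$ that have just become implied. The \emph{detection
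problem} only asks whether there is such a member, and ends at the first answer
yes.

\subsection{The $(\min,+)$ model}

We regard the constants of $\phi$ and $P$ as indeterminates.

\begin{definition}
A \emph{value} is an expression built from affine functions of the constants, with
rational coefficients of either sign, by the operations
\[
 \min(f,g),\qquad f+g,\qquad \kappa f\ \ (\kappa\in\mathbb{Q}_{>0}),\qquad
 \lfloor f\rfloor .
\]
A \emph{program over} values $f_1,\dots,f_S$ starts from these values and any affine
functions, applies a fixed sequence of the four operations, and \emph{tests} some of
the values available. Results may be reused. The program answers yes iff some tested
value is at most $0$. Its \emph{cost} is the number of $\min$ operations plus the
number of tests.
\end{definition}

Transitivity is an addition, keeping the stronger of two constraints is a minimum,
and tightening is $\lfloor f/2\rfloor$. So values cover the inference rules for
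UTVPI constraints. They also cover reasoning backwards from the watched constraints,
whose constants may be subtracted. What they exclude is subtracting a minimum.

\begin{definition}
A \emph{$(\min,+)$ algorithm with space $S$} holds, before each insertion, at most
$S$ values of the constants seen so far. Given the new left-hand side, it chooses a
program over these values and returns its answer. It then chooses the next $S$
values, which it receives at no cost. Its choices may depend on all left-hand sides
seen so far and on random bits, but not on the constants. The answer must be correct
for all random bits and all integer constants for which the run has not already
ended.
\end{definition}

The constants themselves do not count towards $S$, nor does any information about
the left-hand sides. A stored value may be an expression of any size.

\section{Schutt and Stuckey's approach}

The algorithm \textsc{ScSt} of~\cite{ss} works on a graph with one vertex for each
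signed variable. When an edge $u\to v$ of weight $d$ arrives, it repairs a potential
function, which also detects negative cycles. Two runs of Dijkstra's algorithm then
give the distances to $u$ and from $v$. For a watched constraint that corresponds to
an edge $x\to y$ of weight $t$, it tests
\begin{equation}\label{eq:test}
   wSP(x,u)+d+wSP(v,y)-t\le 0 .
\end{equation}
It also tests the mirror image of this condition, and a condition on the tightened
bounds of the two variables.

For difference constraints the graph consists of two disjoint mirrored copies and
all bounds are infinite. Suppose also that the graph is acyclic and the weights are
positive, as in our main construction. Then the zero potential stays valid, and each
distance is a minimum with one term per adjacent edge. The priority queue affects
only the order of evaluation. On these instances the arithmetic of \textsc{ScSt} is
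thus that of a $(\min,+)$ algorithm with $S=0$ and cost $\cO(m+p)$ per insertion.

One might hope to do better by storing partial minima of~(\ref{eq:test}) over groups
of watched constraints, so that one test disposes of a whole group. The next section
shows that no choice of stored values gains much before $S$ is nearly quadratic.

\section{Incremental Implication in Subquadratic Space}

The instance joins two butterfly graphs by an evenly spread set of watched
constraints. Butterflies were used for reachability lower bounds in~\cite{pat}, and
evenly spread point sets for semigroup lower bounds in~\cite{chaz}. Our point set is
a digital net~\cite{nied}.

Let $k\ge1$ and $N=2^k$. There are $2(k+1)N$ variables $a_{i,s}$ and $b_{i,s}$, where
$0\le i\le k$ and $s\in\{0,1\}^k$. For $1\le i\le k$ and all $s,s'$ that agree outside
position $i$, the set $\phi_0$ has the two \emph{level-$i$ edges}
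\[
   a_{i-1,s}\to a_{i,s'} \qquad\text{and}\qquad b_{i,s'}\to b_{i-1,s}.
\]
This makes $4kN$ edges. There is exactly one path from $a_{0,x}$ to $a_{k,u}$. Its
level-$i$ edge leads from the label $u_1\dots u_{i-1}x_i\dots x_k$ to the label
$u_1\dots u_ix_{i+1}\dots x_k$. The path from $b_{k,v}$ to $b_{0,y}$ has the same
description, with the direction reversed.

Let $2\le p\le N^2$, $j=\lceil\log_2p\rceil$ and $r=2k-j$. Write a pair $(x,y)$ of
labels as the word
\[
   x_k\dots x_2\,x_1\,y_1\,y_2\dots y_k .
\]
Call the pair \emph{even} if, for each residue modulo $r$, the positions of the word
with that residue hold an even number of ones. If $r=0$, every pair is even. There
are $2^j$ even pairs. We choose any $p$ of them, and for each chosen pair $c=(x,y)$ we
put $a_{0,x}-b_{0,y}\le t_c$ into $P$. We identify this constraint with $c$.

\begin{example}
If $p=N$ then $r=k$, and $(x,y)$ is even iff $y$ is $x$ written backwards.
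\end{example}

A \emph{probe} $q=(u,v)$ is the insertion of an edge $a_{k,u}\to b_{k,v}$, whose
weight we call $d$. There are $N^2$ probes, and they keep the graph acyclic. Let $z$
be the vector consisting of the weights of $\phi_0$, the constants $t_c$, and $d$.
Since paths are unique,
\[
   L^q_c(z)=wSP(a_{0,x},a_{k,u})+d+wSP(b_{k,v},b_{0,y})-t_c
\]
is a linear form in $z$. The set $\phi_0$ together with the probe implies $c=(x,y)$
iff $L^q_c(z)\le0$.

The first lemma says that the differences among many of these forms reveal much of
the probe.

\begin{lemma}\label{lem:net}
Let $R\subseteq P$ with $|R|\ge2$. Let $U$ be a set of probes such that, for all
$c,c'\in R$, the form $L^q_c-L^q_{c'}$ is the same for every $q\in U$. Then
$|R|\cdot|U|\le2^j$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the largest position at which the first labels of two members of $R$
differ, or $0$ if there is none. Define $\beta$ likewise for the second labels.

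Suppose $\alpha>0$, and take $c=(x,y)$ and $c'=(x',y')$ in $R$ with
$x_\alpha\ne x'_\alpha$. The paths from $a_{0,x}$ and $a_{0,x'}$ to $a_{k,u}$ have
different level-$\alpha$ edges. So exactly one level-$\alpha$ edge between
$a$-variables has coefficient $+1$ in $L^q_c-L^q_{c'}$, and the label of its head
begins with $u_1\dots u_\alpha$. Hence all probes in $U$ agree on
$u_1\dots u_\alpha$. In the same way they agree on $v_1\dots v_\beta$. Thus
$|U|\le2^{2k-\alpha-\beta}$.

The words of the members of $R$ agree outside a window of $\alpha+\beta$ consecutive
positions. If $\alpha+\beta\le r$, the parity conditions determine the window, which
contradicts $|R|\ge2$. So the window meets every residue class, and
$|R|\le2^{\alpha+\beta-r}$. The product of the two bounds is $2^j$. \qed
\end{proof}

We now describe a value by a finite set of linear forms, as is usual for $(\min,+)$
circuits~\cite{js}. If $f$ is affine, let $\lin(f)$ consist of its linear part.
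Further, let
\begin{align*}
 \lin(\min(f,g))&=\lin(f)\cup\lin(g), & \lin(\kappa f)&=\kappa\,\lin(f),\\
 \lin(f+g)&=\lin(f)+\lin(g), & \lin(\lfloor f\rfloor)&=\lin(f),
\end{align*}
where the sum of two sets is the set of pairwise sums. Let $M$ be a common denominator
of the coefficients of all forms that arise for $f$ and its subexpressions. There are
numbers $\eta_\ell$ such that
\begin{equation}\label{eq:lin}
   f(z)=\min_{\ell\in\lin(f)}\bigl(\ell(z)+\eta_\ell\bigr)
   \quad\text{whenever $M$ divides all entries of $z$.}
\end{equation}
This follows by induction. Rounding commutes with $\min$, and as $\ell(z)$ is an
integer it changes only $\eta_\ell$.

Let $z_0$ be the point where all weights, including $d$, are $1$ and every $t_c$ is
$2k+1$. Then $L^q_c(z_0)=0$ for all $q$ and $c$. Let $\Lambda(f)$ be the set of forms
in $\lin(f)$ that are smallest at $z_0$. The rules above for sums, scaling and
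rounding also hold for $\Lambda$. The set $\Lambda(\min(f,g))$ is one of
$\Lambda(f)$, $\Lambda(g)$ and $\Lambda(f)\cup\Lambda(g)$.

A correct program need only get a sign right. The next lemma shows that it must
still produce every $L^q_c$.

\begin{lemma}\label{lem:out}
Fix a probe $q$. Let $F$ be a value such that, for all positive integer vectors $z$,
we have $F(z)\le0$ iff $\min_cL^q_c(z)\le0$. Then every form in $\Lambda(F)$ is a
non-negative combination of the $L^q_c$, and $\Lambda(F)$ contains a positive
multiple of each $L^q_c$.
\end{lemma}

\begin{proof}
We omit $q$, and write $F$ as in~(\ref{eq:lin}). Let $z$ be positive and rational,
with $L_c(z)>0$ for all $c$. Then $F$ is positive at arbitrarily large multiples of
$z$ to which~(\ref{eq:lin}) applies. Hence $\ell(z)\ge0$ for all $\ell\in\lin(F)$, and
$\eta_\ell>0$ if $\ell$ is the zero form. Raising $d$ raises all $L_c$, so by
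continuity $\ell(z)\ge0$ for every positive real $z$ with all $L_c(z)\ge0$. In
particular $\ell(z_0)\ge0$.

Suppose $\ell(z_0)=0$. Considering $z_0+\varepsilon h$ for small $\varepsilon>0$, we see
that $\ell(h)\ge0$ whenever all $L_c(h)\ge0$. By Farkas' lemma, $\ell$ is a
non-negative combination of the $L_c$.

Now fix $c$. Let $h$ have entry $1$ at $t_c$, entry $-D$ at every other $t_{c'}$, and
$0$ elsewhere. Then $L_c(h)=-1$ and $L_{c'}(h)=D$. Choose the integer $D$ so large
that $\ell(h)>0$ for every $\ell\in\lin(F)$ that vanishes at $z_0$ and is not a
multiple of $L_c$. Then choose a rational $\varepsilon>0$ so small that
$z=z_0+\varepsilon h$ is positive and every $\ell\in\lin(F)$ with $\ell(z_0)>0$ has
$\ell(z)>0$.

Since $L_c(z)<0$, the value $F$ is at most $0$ at all positive integer vectors that
are multiples of $z$. By~(\ref{eq:lin}), some non-zero $\ell\in\lin(F)$ has
$\ell(z)\le0$. By the choice of $D$ and $\varepsilon$, it is a positive multiple of
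$L_c$. It follows also that $\Lambda(F)$ consists of the forms that vanish at $z_0$,
which gives both claims. \qed
\end{proof}

Next we measure how many watched constraints a value has already combined. For a form
$\ell$, let $\lambda(\ell)\in\mathbb{Q}^P$ list the coefficients of $-t_c$ in $\ell$.
Thus $\lambda(L^q_c)$ is the unit vector $e_c$. Let $\mu(f)$ be the coordinatewise
minimum of $\lambda(\ell)$ over $\ell\in\Lambda(f)$, and put
\[
  \Delta(f)=\{\lambda(\ell)-\mu(f)\mid \ell\in\Lambda(f)\}\subseteq\mathbb{Q}_{\ge0}^P .
\]
Define $R(f)\subseteq P\cup\{\bot\}$ as follows. It contains $c$ if $\Delta(f)$
contains a positive multiple of $e_c$, and it contains $\bot$ if $\Delta(f)$ contains
the zero vector. None of this depends on the probe.

We say that $f$ \emph{fits} the probe $q$ if the difference of any two forms in
$\Lambda(f)$ lies in the linear span of $\{L^q_c\mid c\in P\}$. The \emph{gain}
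$G(f,q)$ is $|R(f)|-1$ if $f$ fits $q$ and $|R(f)|\ge2$. Otherwise it is $0$.

\begin{lemma}\label{lem:merge}
Suppose that a program of cost $T$ over $f_1,\dots,f_S$ decides whether
$\min_cL^q_c(z)\le0$, for all positive integer vectors $z$. Then
$T\ge p-\sum_{i=1}^SG(f_i,q)$.
\end{lemma}

\begin{proof}
Let $F$ be the minimum of the tested values. It is computed with $T-1$ operations
$\min$ in all. By Lemma~\ref{lem:out}, $F$ fits $q$. Since $p\ge2$, the lemma also
gives $\mu(F)=0$, and hence $P\subseteq R(F)$.

Start with the partition of $P\cup\{\bot\}$ into singletons. We go through the values
$f$ of the computation that fit $q$, in order, and merge classes two at a time so
that each $R(f)$ lies within one class. As $P\subseteq R(F)$, at least $p-1$ merges
take place. We count the merges that each kind of value needs.

A stored value $f_i$ needs at most $G(f_i,q)$. An affine function has
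$R(f)=\{\bot\}$ and needs none. Scaling and rounding affect neither $R$ nor fitting,
and need none.

Let $f=g+g'$. Any difference of forms in $\Lambda(g)$ or in $\Lambda(g')$ is also a
difference of forms in $\Lambda(f)$. So both operands fit $q$ and have been treated.
We have $\Delta(f)=\Delta(g)+\Delta(g')$, and a sum of non-negative vectors is a
multiple of $e_c$ only if both summands are. Hence $R(f)\subseteq R(g)$ if
$\bot\notin R(g)$, and $R(f)\subseteq R(g')$ if $\bot\notin R(g')$. In the remaining
case $R(f)\subseteq R(g)\cup R(g')$, and both sets lie in the class of $\bot$. No
merge is needed.

Let $f=\min(g,g')$. If $\Lambda(f)$ equals $\Lambda(g)$ or $\Lambda(g')$, there is
nothing to do. Otherwise it is their union, both operands fit $q$, and
\[
   \Delta(f)=(\Delta(g)+\delta)\cup(\Delta(g')+\delta'),
\]
where $\delta=\mu(g)-\mu(f)$ and $\delta'=\mu(g')-\mu(f)$ are non-negative. If
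$\delta=0$, the first set contributes $R(g)$ to $R(f)$. If $\delta\ne0$, it
contributes at most one element, namely a $c$ for which $\delta$ is a multiple of
$e_c$. Either way its contribution lies within one class. The same holds for the
second set, so one merge suffices.

Altogether $p-1\le(T-1)+\sum_iG(f_i,q)$. \qed
\end{proof}

A value that is stored before the probe is known has little gain on average.

\begin{lemma}\label{lem:gain}
If $d$ does not occur in the value $f$, then $\sum_qG(f,q)\le2^j$.
\end{lemma}

\begin{proof}
Let $U$ be the set of probes that $f$ fits. We may assume that $U\ne\emptyset$ and
$|R(f)|\ge2$. For $q\in U$ and $\ell,\ell'\in\Lambda(f)$, comparing the coefficients
of the $t_c$ gives
\begin{equation}\label{eq:diff}
   \ell-\ell'=\sum_{c\in P}\bigl(\lambda_c(\ell)-\lambda_c(\ell')\bigr)L^q_c .
\end{equation}
The coefficient of $d$ is $0$ on the left and $1$ in each $L^q_c$. So all vectors in
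$\Delta(f)$ have the same sum of coordinates, say $\kappa$. As $|R(f)|\ge2$, one of
them is non-zero. Hence $\kappa>0$ and $\bot\notin R(f)$.

For each $c\in R(f)$ fix $\ell_c\in\Lambda(f)$ with
$\lambda(\ell_c)=\mu(f)+\kappa e_c$. By~(\ref{eq:diff}),
$L^q_c-L^q_{c'}=(\ell_c-\ell_{c'})/\kappa$ for all $c,c'\in R(f)$ and $q\in U$. The
right side does not depend on $q$, so Lemma~\ref{lem:net} gives
$|R(f)|\cdot|U|\le2^j$. \qed
\end{proof}

Suppose that $S$ values without $d$ are stored, and that each probe $q$ is decided by
a program of cost $T(q)$ over them. Lemmas~\ref{lem:merge} and~\ref{lem:gain} give
\begin{equation}\label{eq:avg}
   \frac1{N^2}\sum_qT(q)\;\ge\;p-\frac{2^jS}{N^2}\;\ge\;p\Bigl(1-\frac{2S}{N^2}\Bigr).
\end{equation}

\begin{example}
The first inequality is sharp up to one operation. Let $p=2^j$ and
$S=2^{\alpha+\beta}$, where $\alpha,\beta\le k$ and $\alpha+\beta\ge r$. Consider the
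$pS/N^2$ watched pairs $(x,y)$ in which $x$ is zero after position $\alpha$ and $y$ is
zero after position $\beta$. For a given probe their paths coincide from layer
$\alpha$ of the first butterfly to layer $\beta$ of the second. The rest of $L^q_c$
depends on $q$ only through $u_1\dots u_\alpha$ and $v_1\dots v_\beta$. Store the
minimum of this rest over the group, for each of the $S$ choices of these bits. Then
one test handles the group, and each probe costs $p-pS/N^2+1$.
\end{example}

For $n\ge8$, let $N$ now be the largest power $2^k$ with $2(k+1)2^k\le n$. Then
$N=\Theta(n/\log n)$, and $\phi_0$ has fewer than $2n$ constraints.

\begin{theorem}\label{thm:main}
Let $m\ge4n$, $2\le p\le N^2$ and $S\le N^2/2$. For every $(\min,+)$ algorithm with
space $S$ for the detection problem, there is an instance with $n$ variables, $p$
watched and $m$ inserted difference constraints on which its expected total cost is
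at least
\[
   (m-2n)\,p\Bigl(1-\frac{2S}{N^2}\Bigr).
\]
The graph is acyclic, all constants are positive, and no watched constraint is ever
implied. In particular, the amortized cost is at least $p/4$ if $S\le N^2/4$.
\end{theorem}

\begin{proof}
Watch $P$, insert $\phi_0$, and fill up the sequence with independent, uniformly
random probes. There are at least $m-2n$ of them.

Consider one probe, and fix the earlier probes and the random bits of the algorithm.
This fixes the stored values. Substitute $\sum_ct_c$ for the constant of every earlier
probe. The stored values become values of $z$ in which $d$ does not occur, and no
program changes its cost. For positive $z$, a path from some $a_{0,x}$ to some
$b_{0,y}$ through an earlier probe weighs more than every $t_c$. So the run has not
ended, and the correct answer to the probe $q$ is yes iff $\min_cL^q_c(z)\le0$.
Thus~(\ref{eq:avg}) bounds the expected cost of this probe.

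Summing over the probes gives the bound for a random sequence, and hence for some
fixed sequence. The cost does not depend on the constants. We may therefore take all
of them to be $1$, and then nothing is implied. \qed
\end{proof}

Moving the watched constraints into the graph gives bounds in terms of $m$.

\begin{corollary}\label{cor:sat}
Let $4n\le m\le N^2$ and $S\le N^2/4$.
\begin{enumerate}
\item A $(\min,+)$ algorithm with space $S$ that answers yes iff $\phi$ has become
unsatisfiable has expected cost at least $m/4$ on some single insertion into a system
of $m$ difference constraints on $n$ variables.
\item There is an acyclic graph with $n$ vertices and $m$ edges with the following
property. Whichever $S$ values of its edge weights are stored, there is a pair of
vertices whose distance cannot be computed from them, for all positive integer
weights, with fewer than $m/4-1$ operations $\min$.
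\end{enumerate}
\end{corollary}

\begin{proof}
Take $p=m-4kN\ge m/2$, and add to $\phi_0$ an edge $b_{0,y}\to a_{0,x}$ for each
$c=(x,y)\in P$. The graph is acyclic.

For the first claim, give this edge the weight $-t_c-1$. The simple cycles closed by
a probe $q$ have the weights $L^q_c-1$. So the system becomes unsatisfiable iff
$\min_cL^q_c\le0$, and~(\ref{eq:avg}) applies.

For the second claim, give the edge the weight $\sum_{c'}t_{c'}-t_c$, which is positive
for positive $z$. Then $\min_cL^q_c=wSP(b_{k,v},a_{k,u})+d-\sum_ct_c$. A computation of
this distance, followed by one test, decides the probe. Again~(\ref{eq:avg})
applies. \qed
\end{proof}

The first claim concerns a single insertion. Outside the model, and for polynomially
bounded integer constants, the first negative cycle in a sequence of $m$ insertions
can be found in $m^{1+o(1)}$ total time~\cite{cklmp}.

\section{Incremental Implication in Unrestricted Space}

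We first show that Theorem~\ref{thm:main} fails with quadratic space, even when the
stored values have to be paid for. The algorithm keeps a table $Q$ indexed by pairs of
variables. Initially $Q[x,y]$ is the least $-t$ such that $x-y\le t$ is watched, or
$+\infty$ if there is none. A new edge $u\to v$ of weight $d$ is checked for
satisfiability as in~\cite{cm}. Then three steps follow, where $wSP$ refers to the
graph without the new edge.
\begin{enumerate}
\item For all $a$, set $Q[a,v]:=\min_{a'}\,(Q[a',v]+wSP(a',a))$.
\item For all $b$, set $Q[u,b]:=\min_{b'}\,(wSP(b,b')+Q[u,b'])$.
\item Answer yes iff $Q[u,v]+d\le0$.
\end{enumerate}

\begin{theorem}\label{thm:table}
For difference constraints, this algorithm solves the detection problem in
$\cO(n^2+m)$ space and $\cO(m+n\log n)$ time per insertion, after an initialization in
$\cO(n^2+p)$ time. On acyclic graphs it is a $(\min,+)$ algorithm that uses
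$\cO(m+n)$ operations per insertion, including those that update the table.
\end{theorem}

\begin{proof}
Each of the first two steps is one run of Dijkstra's algorithm on reduced costs, with
a column or row of $Q$ as the initial labels. On an acyclic graph, one pass in
topological order does the same. This gives the resource bounds.

Every finite entry $Q[a,b]$ is the weight of a path from $x$ to $a$, plus the weight
of a path from $b$ to $y$, minus $t$, for some watched $x-y\le t$. So an answer yes is
correct.

Conversely, let $x-y\le t$ become implied. Take a simple path from $x$ to $y$ of
weight at most $t$. It consists of a path $A$ from $x$ to $u$, the new edge, and a path
$B$ from $v$ to $y$. For $a$ on $A$ and $b$ on $B$, let $\omega(a,b)$ be the weight of
$A$ up to $a$, plus the weight of $B$ from $b$ on, minus $t$. It suffices to show that
$Q[u,v]\le\omega(u,v)$ in step~3.

Let $\sigma(a)$ be the insertion time of the edge by which the whole path leaves $a$,
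and $\tau(b)$ that of the edge by which it enters $b$. These times are equal only for
$(a,b)=(u,v)$, where both are the present time. Call $(a,b)$ \emph{ready} if
$Q[a,b]\le\omega(a,b)$ held just before time $\max(\sigma(a),\tau(b))$. Entries never
increase, so $(x,y)$ is ready.

Let $(a,b)\ne(u,v)$ be ready, and suppose $\sigma(a)<\tau(b)$. Let $a'$ be the first
vertex after $a$ on $A$ with $\sigma(a')\ge\tau(b)$. The edge inserted at time
$\tau(b)$ has head $b$, and the edges of $A$ from $a$ to $a'$ are older. So step~1 at
that time ensures $Q[a',b]\le\omega(a',b)$. Either $(a',b)=(u,v)$, or
$\sigma(a')>\tau(b)$ and $(a',b)$ is ready. The case $\sigma(a)>\tau(b)$ is symmetric,
with step~2 moving $b$ towards $v$. Repeating the argument, we reach $(u,v)$. \qed
\end{proof}

The table is of no further use once a watched constraint is implied, because that
constraint hides the others in the minima. Our last result shows that reporting is
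indeed harder than detection for combinatorial algorithms, under a standard
hypothesis.

The \emph{combinatorial clique hypothesis} states that for no $K\ge3$ and
$\varepsilon>0$ does a combinatorial algorithm detect a $K$-clique in an $h$-vertex
graph in $\cO(h^{K-\varepsilon})$ time (see e.g.~\cite{svxy}). As usual,
``combinatorial'' informally excludes fast matrix multiplication and related methods,
such as those of~\cite{avw}. The reduction below applies to arbitrary algorithms. It
spreads a clique over the layers of a sparse graph as in~\cite{lvw}, and separates
rounds by decreasing weights as in~\cite{rz,svxy}. The additional idea is that both
ends of a watched constraint name the same partial clique, and each half of the path
checks half of its adjacencies to the rest.

\begin{theorem}\label{thm:clique}
Let $1\le\gamma<3$ and $\varepsilon>0$. Suppose that the reporting problem for
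difference constraints with $m=\cO(n)$ and $p=\cO(n^\gamma)$ can be solved in
$\cO(n^{(3+\gamma)/2-\varepsilon})$ total time, where left-hand sides may repeat. Then
for some $K$ a $K$-clique can be detected in $\cO(h^{K-1})$ time, by a combinatorial
reduction. Hence no such combinatorial algorithm exists under the combinatorial clique
hypothesis, even if it is given the insertions in advance.
\end{theorem}

\begin{proof}
Choose an integer $s\ge\max(2,5/\varepsilon)$. Put $e=\lfloor(\gamma-1)s/2\rfloor$,
$g=s-e\ge1$ and $K=3e+2g$. We may assume that the input graph $H$ has $K$ independent
parts of $h$ vertices each. Divide the parts into groups $X$, $Y$, $C$ of $e$ parts
each, and groups $W=\{w_1,\dots,w_g\}$ and $Z=\{z_1,\dots,z_g\}$. An \emph{assignment}
to a set of parts picks one vertex from each. For $0\le i\le g$ let
\begin{align*}
  I_i&=X\cup\{z_1,\dots,z_i\}\cup\{w_{i+1},\dots,w_g\},\\
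  J_i&=Y\cup\{w_1,\dots,w_i\}\cup\{z_{i+1},\dots,z_g\}.
\end{align*}
The constraint graph has the layers $I_0,\dots,I_g,Z,Z,J_0,\dots,J_g$ in this order,
with one variable for each assignment to a layer. First we join consecutive layers,
except for the two copies of $Z$. An edge of weight $0$ leads from an assignment to one
in the next layer if they agree on their common parts and their union is a clique.

Then come $h^e$ rounds, one for each assignment $\theta_1,\theta_2,\dots$ to $C$. Round
$i$ inserts an edge of weight $h^e-i$ from the first to the second copy of every
assignment to $Z$ that forms a clique with $\theta_i$. The graph stays acyclic.

There is one watched constraint for each clique $\chi$ that is an assignment to
$X\cup W\cup Y\cup C$. If $\chi$ extends $\theta_i$, we say that it has \emph{index}
$i$, and the constraint is $x-y\le h^e-i$. Here $x$ and $y$ are the restrictions of
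$\chi$ to the layers $I_0=X\cup W$ and $J_g=Y\cup W$.

We claim that this constraint is implied at the end of round $i$ iff $\chi$ extends to
a $K$-clique. Given such a clique, its restrictions to the layers form a path of
weight $h^e-i$.

Conversely, a path from $x$ to $y$ of at most this weight uses an edge of round $i$,
as the edges of earlier rounds are heavier. Let $\zeta$ be the assignment to $Z$ on
that edge. Consecutive assignments agree on common parts, so every assignment on the
path is a restriction of $\chi\cup\zeta$. The edge of round $i$ shows that
$\zeta\cup\theta_i$ is a clique. The layers $I_g$ and $J_0$ show that $\zeta$ is
adjacent to the vertices chosen in $X$ and $Y$. Finally, the parts $z_l$ and $w_{l'}$
both lie in $I_{l'-1}\cup I_{l'}$ if $l\le l'$, and in $J_{l'-1}\cup J_{l'}$ if
$l\ge l'$. So $\chi\cup\zeta$ is a clique.

Thus $H$ has a $K$-clique iff, for some $i$, a constraint of index $i$ is reported by
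the end of round $i$. Adding unused variables, we have $n=\Theta(h^{s+1})$, $m=\cO(n)$
and $p\le h^{s+2e}\le h^{\gamma s}$. The instance is built in
$\cO(h^{s+1}+h^{K-g})=\cO(h^{K-1})$ time. Since $K=2s+e\ge(3+\gamma)s/2-1$, the assumed
algorithm takes time $h$ to the power
\[
  (s+1)\Bigl(\frac{3+\gamma}2-\varepsilon\Bigr)\le K+4-\varepsilon s\le K-1,
\]
up to a constant factor. \qed
\end{proof}

When the insertions are known in advance, the exponent cannot be raised.

\begin{proposition}
For difference constraints with $m=\cO(n)$ and $n\le p\le n^3$, and with the insertions
given in advance, the reporting problem can be solved combinatorially in
$\cO(n^{3/2}p^{1/2}\log n)$ total time.
\end{proposition}

\begin{proof}
Run the algorithm of~\cite{cm} with nothing watched, up to the first unsatisfiable
insertion. Keep the two distance vectors of~(\ref{eq:test}) for every insertion. This
takes $\cO(n^2\log n)$ time. Cut the satisfiable part of the sequence into blocks of
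$B=\lceil n^{3/2}/p^{1/2}\rceil$ insertions, and compute all distances after each block,
in $\cO((n^3/B)\log n)$ time overall. For each watched constraint, a binary search finds
the block in which it becomes implied, if any. At most $B$ tests~(\ref{eq:test}) then
find the insertion. This takes $\cO(p(B+\log n))$ time. \qed
\end{proof}

\section{Conclusion}

Let $m\ge4n$ and $m+p=o(n^2/\log^2n)$. In the $(\min,+)$ model with linear space, an
insertion then costs $\Omega(p)$ amortized operations for implication and $\Omega(m)$
operations in the worst case for satisfiability. This matches the bound of Schutt and
Stuckey apart from its term $n\log n$. For difference constraints, quadratic space
removes $p$ from the cost of detection. Reporting still needs $(np)^{1/2-o(1)}$
amortized time on sparse systems with $p=n^\gamma$, $1\le\gamma<3$, for combinatorial
algorithms and under the combinatorial clique hypothesis.

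Theorem~\ref{thm:main} says nothing about algorithms that branch on the constants or
subtract minima. A linear-space method that avoids the term $p$ in this range has to
leave the model in some such way.

\end{document}
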